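# Non-Convergence and Hardness of Best Response Dynamics in Multi-Layer Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-layer network formation game of Moradi Shahrivar and Sundaram, each player designs a layer to serve the node pairs that no other layer links directly. A player pays $c$ per edge and earns $b(d)$ for each such pair at distance $d$. Those authors proved that a pure Nash equilibrium always exists, saw sequential best responses converge in simulations, and asked for a proof. We show that convergence can fail, even for identical players. We construct profiles from which no sequence of best responses reaches an equilibrium, and profiles on $n$ nodes from which reaching one takes $2^{\Omega(n^{1/4})}$ moves. Deciding whether an equilibrium can be reached is PSPACE-complete. The constructions assume that $c/b(2)$ is large, that $c$ lies between $b(1)-b(2)$ and slightly more than $b(1)$, and that $b$ satisfies a decay condition. For $b(d)=\delta^d$ with small $\delta$, they cover every cost in $(\delta-\delta^2,\ \delta+\delta^3/3]$, and the lower endpoint is sharp. For suitable utilities with $b(2)=b(3)$, and suitable tie-breaking in the first round, round-robin play from the empty networks leads to these profiles.

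## I. Introduction

Transportation and communication systems are often built by several competing designers on one set of locations. Strategic models of network formation, such as the distance-based model of Jackson and Wolinsky [2], explain the resulting structures as optima or equilibria. An equilibrium is a more convincing prediction when the designers can arrive at it, and the simplest way for them to do so is to take turns re-optimizing.

Moradi Shahrivar and Sundaram [1] introduced a game in which each player builds an entire layer, and is rewarded for short paths between nodes that are adjacent in no other layer. They proved that computing a best response is NP-hard. They also classified players as low-, medium- or high-cost, and constructed a pure Nash equilibrium for every set of players. Their simulations suggested that sequential best responses converge to these equilibria, and they left a proof of convergence as an open problem.

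We answer this question in the negative. Best responses can already cycle with two medium-cost players and five nodes. A cycle leaves open the possibility that another order of play, or another choice among tied best responses, would succeed. Our main result rules this out in games with many identical players. There are profiles from which no equilibrium is reachable, and others from which the only route to an equilibrium has $2^{\Omega(n^{1/4})}$ moves. Deciding reachability is PSPACE-hard.

These results hold for each fixed utility satisfying the conditions of Definition 2. In particular, they hold whenever $b(1)-b(2)<c<b(1)$, the benefits tend to zero, and $c/b(2)$ is sufficiently large. The required ratio depends only on the largest distance at which an indirect connection is preferable to buying an edge.

We then examine what could restore convergence. Starting from the empty networks suffices when all costs are strictly inside the medium range and $b(2)>b(3)$. When $b(2)=b(3)$, an unfavorable resolution of ties in the first round can prevent convergence forever. The presence of one low-cost player always makes an equilibrium reachable. For identical players with rapidly decaying geometric benefits, reachability begins to fail exactly at the boundary between low and medium costs drawn in [1].

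## II. Definitions

Networks are simple undirected graphs on a set of $n$ nodes, and we identify a network with its edge set. For a pair of nodes $e=uv$, let $d_G(e)$ be their distance in $G$, which is $\infty$ if no path joins them. The *girth* of a network is the length of its shortest cycle. A connected network $R$ on $r$ nodes has *cycle rank* $|R|-r+1$.

We often compare a network $G$ with a reference network $R$. An edge of $R$ is *held* if it belongs to $G$, and *missing* otherwise. An edge of $G\setminus R$ is *new*. For $G\subseteq R$, let $s(G)$ be the number of missing edges $e$ with $d_G(e)=2$.

## III. Best Response Dynamics in the Multi-Layer Game

A utility is specified by an edge cost $c>0$ and a nonincreasing benefit function $b:\{1,2,\dots\}\cup\{\infty\}\to\mathbb R_{\ge0}$ with $b(\infty)=0$. The utility of $G$ with respect to $R$ is
$$
u(G|R)=\sum_{e\in R}b(d_G(e))-c|G|. \tag{1}
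$$
A *best response* (BR) to $R$ maximizes (1) over all networks, including those with new edges.

In the game of [1], each player $P_i$, $1\le i\le m$, has a utility $(b_i,c_i)$ and chooses a network $G_i$. Its payoff is $u_i(G_i|R_i)$, where $R_i$ consists of the pairs that lie in no other player's network. A pair is *free* if it lies in nobody's network. When the networks are disjoint, $R_i$ is the union of $G_i$ and the free pairs. A player is *low-cost* if $c_i<b_i(1)-b_i(2)$, *high-cost* if $c_i>b_i(1)$, and *medium-cost* otherwise.

We use the following known facts.

**Proposition 1** ([1, Lemmas 1, 3, 6 and 8]).

- (a) A BR to $R$ has at most $|R|$ edges.
- (b) For a medium-cost player, a spanning forest $T$ of $R$ with $d_T(e)\le2$ for all $e\in R$ is a BR to $R$.
- (c) An isolated node of $R$ is isolated in every BR.
- (d) If $c\ge b(1)$ and $v$ has degree one in $R$, then a BR to $R-v$, with $v$ added as an isolated node, is a BR to $R$.

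By (c), we may discard isolated nodes of reference networks without comment.

In a *move*, one player whose network is not a BR replaces it by a BR. Players who are already best responding keep their networks, so the profiles that allow no move are the Nash equilibria. A game is *weakly acyclic* if an equilibrium can be reached by moves from every profile (cf. [3]).

**Example 1.** Take two medium-cost players with $b_i(2)>b_i(3)$, on the nodes $w,1,2,3,4$. In profile $(i,j)$, player $P_1$ holds the path $1\text{–}2\text{–}3\text{–}4$ and the edge $wi$. Player $P_2$ holds the complementary path $3\text{–}1\text{–}4\text{–}2$ and the edge $wj$.

| Profile | Free pairs | Mover | Pair it serves at distance 3 | Next profile |
|---|---|---|---|---|
| $(2,1)$ | $w3,\ w4$ | $P_1$ | $w4$ | $(3,1)$ |
| $(3,1)$ | $w2,\ w4$ | $P_2$ | $w2$ | $(3,4)$ |
| $(3,4)$ | $w1,\ w2$ | $P_1$ | $w1$ | $(2,4)$ |
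| $(2,4)$ | $w1,\ w3$ | $P_2$ | $w3$ | $(2,1)$ |

Each new tree serves both free pairs at distance two. It is therefore a BR by Proposition 1(b), and the mover gains $b_i(2)-b_i(3)>0$. Thus the moves form a cycle.

The movers in this example have other best responses as well. The following problem asks whether any sequence of choices leads to an equilibrium.

**Definition 1. Equilibrium Reachability (ER) Problem.**
INSTANCE: A game with rational costs and benefits, and a profile of networks.
QUESTION: Does some finite sequence of moves lead from this profile to a Nash equilibrium?

To state our assumptions, put
$$
\gamma=c-b(1),\qquad g(d)=b(d)+\gamma .
$$
Thus $g(d)$ is the gain from serving a pair at distance $d$ instead of buying an edge for it. Rearranging (1) gives
$$
U(G|R):=u(G|R)+\gamma|R|=\sum_{e\in R\setminus G}g(d_G(e))-c\,|G\setminus R|, \tag{2}
$$
so the best responses are the maximizers of $U$.

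**Definition 2.** For an integer $t\ge2$, the utility $(b,c)$ is *$(t,K)$-admissible* if
$$
g(t)>0,\qquad g(t+1)\le g(t)/K,\qquad c\ge K\,b(2),\qquad \gamma\le b(3)/3 .
$$

For example, suppose that $b(1)-b(2)<c<b(1)$ and $b(d)\to0$, and let $t$ be the largest integer with $g(t)>0$. Then admissibility reduces to $c\ge Kb(2)$. The definition also includes some high-cost utilities, as Corollary 1 will show.

**Theorem 1.** *For every $t\ge2$ there is a constant $K_t$ such that the following statements hold for every $(t,K_t)$-admissible utility, in games where all players have that utility.*

1. *There is a game with a profile from which no Nash equilibrium can be reached.*
2. *For infinitely many $n$, there is a game on $n$ nodes with a profile from which an equilibrium can be reached, but only after $2^{\Omega(n^{1/4})}$ moves.*
3. *Deciding whether an equilibrium can be reached from a given profile is PSPACE-hard.*

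*At every non-equilibrium profile reachable in these constructions, exactly one player can move, and its BR is unique. The ER problem is PSPACE-complete.*

## IV. Simulating a Circuit by Best Responses

We prove Theorem 1 by having two *active* players repeatedly evaluate a Boolean circuit on a sparse network. The other node pairs must be kept out of their reference networks. We assign those pairs to *passive* players, who have the same utility but never gain by moving.

Fix $t\ge2$ and a $(t,K)$-admissible utility. The constant $K=K_t$ is chosen in (3) below. Note that $b(2)>0$, since otherwise $g(t)=\gamma\le0$. Call a cycle *short* if its length is $t+1$.

### A. Upper Bounds on the Utility of a Response

The first lemma will certify that the passive players are best responding. Its part (a) refines [1, Lemma 4].

**Lemma 1.** *Let $R$ be connected with cycle rank $\rho$. If $\gamma>0$, assume that every edge of $R$ lies on a cycle of length at most four. Let $G$ be a network on the nodes of $R$.*

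- *(a) $U(G|R)\le g(2)\rho-(c-g(2))\,|G\setminus R|$.*
- *(b) If $G\subseteq R$ and $g(3)\ge0$, then $U(G|R)\le g(3)\rho+(g(2)-g(3))\,s(G)$.*
- *(c) If $G\subseteq R$ and $g(3)\le0$, then $U(G|R)\le g(2)\,s(G)$.*

*Proof.* Part (c) is immediate from (2).

Suppose that $G$ has $r$ nodes, $\kappa$ components and $\sigma$ new edges, and that $\chi$ edges of $R$ join different components of $G$. Since $R$ is connected, $\xi:=\chi-(\kappa-1)\ge0$. Since $|G|\ge r-\kappa$, the number of missing edges inside components is
$$
\mu=|R|-(|G|-\sigma)-\chi\le\rho+\sigma-\xi .
$$

We claim that $\gamma\chi\le g(j)\xi$ whenever $j\in\{2,3\}$ and $g(j)\ge0$. This is clear if $\gamma\le0$, so let $\gamma>0$. In $R$, merge the nodes of each component of $G$ and delete loops. This gives a connected multigraph with $\kappa$ nodes and $\chi$ edges, in which every edge lies on a cycle of length $\ell\in\{2,3,4\}$.

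Contracting such a cycle and deleting loops preserves this property. It removes $\ell-1$ nodes and at least $\ell\ge\frac43(\ell-1)$ edges. Repeating until one node remains gives $\chi\ge\frac43(\kappa-1)$, and hence $\xi\ge\chi/4$. As $4\gamma\le g(3)\le g(2)$, the claim follows.

By (2), $U(G|R)\le g(2)\mu+\gamma\chi-c\sigma$, which yields (a). When $\sigma=0$, we also have $U(G|R)\le g(3)\mu+(g(2)-g(3))s(G)+\gamma\chi$, which yields (b). ∎

The second lemma applies to the active players. Let $R$ have girth at least $t+1$ and a distinguished node $\omega$. An edge of $R$ is *pendant* if an endpoint other than $\omega$ has degree one. For $G\subseteq R$, a missing edge is *spanned* if it is the only missing edge of some short cycle. By the girth assumption, a missing edge $e$ has $d_G(e)=t$ if it is spanned, and $d_G(e)>t$ otherwise.

Give each edge of $R$ the *score*
$$
\lambda_e(G)=\begin{cases}0&\text{if $e$ is held,}\\ g(t)&\text{if $e$ is spanned,}\\ \gamma&\text{if $e$ is missing and pendant,}\\ g(t+1)&\text{otherwise,}\end{cases}
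$$
and put $\Lambda(G)=\sum_{e\in R}\lambda_e(G)$. An edge that is not spanned has score at most $g(t)/K$.

**Lemma 2.** *Suppose that all nodes of $R$ other than $\omega$ have degree at most $\Delta$, where $\Delta\ge2$ and $K>2\Delta^{t+1}$. Let $G^*$ maximize $\Lambda$ over the subgraphs of $R$, and suppose that each of its missing edges is spanned or pendant. Then $G^*$ is a BR to $R$. If it is the unique maximizer of $\Lambda$, it is the unique BR.*

*Proof.* By (2), $U(G|R)\le\Lambda(G)$ for every $G\subseteq R$, with equality for $G^*$. It therefore suffices to show that $U(G|R)<\Lambda(G\cap R)$ whenever $G$ has $\sigma\ge1$ new edges.

Call a missing edge $e$ *helped* if $g(d_G(e))>\lambda_e(G\cap R)$. The difference is at most $g(2)-\gamma=b(2)$. If a pendant edge is helped, its endpoint of degree one lies on a new edge.

The endpoints of any other helped edge are joined in $G$ by a path of length at most $t$ containing a new edge. The segment before its first new edge and the segment after its last new edge have no common node, so one of them avoids $\omega$.

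In both cases, an endpoint of $e$ lies within distance $t-1$, in $R-\omega$, of an endpoint of a new edge. There are at most $2\sigma\Delta^t$ such nodes, and hence at most $2\sigma\Delta^{t+1}$ helped edges. Consequently
$$
U(G|R)\le\Lambda(G\cap R)+\sigma\bigl(2\Delta^{t+1}b(2)-c\bigr)<\Lambda(G\cap R).\qquad ∎
$$

### B. The Active Players

**Circuits.** We use circuits with $k$ inputs and $k$ outputs, built from NAND gates with one or two inputs. Every input or gate feeds at most two gates, and the outputs are distinct gates that feed nothing. Any circuit of bounded fan-in can be put in this form with a constant-factor increase in size.

Let $C_1$ compute a given map $f:\{0,1\}^k\to\{0,1\}^k$, and let $C_2$ compute the identity. Introduce a separate Boolean variable for every input and gate of the two circuits. The *clauses* of $C_i$ are:

- two copies of $p\vee\bar p$ for each of its variables $p$;
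- the clause $p\vee r$ for each gate $r$ and each input $p$ of that gate;
- for each gate $r$, the disjunction of $\bar r$ and the negations of its inputs.

For each input string, exactly one assignment extends it and satisfies these clauses.

**Signals.** Take a node $\omega$, and one node for each literal and each clause of the two circuits. Join all these nodes to $\omega$. The resulting edges are the *signals*, and they form a star $S$. Holding the signal of a literal will mean that the literal is true.

The *constraints* of $P_i$, for $i=1,2$, are the clause nodes of $C_i$ and the literal nodes of the outputs of the other circuit. The latter are read as one-literal clauses. If $r$ is the $j$th output of $C_{3-i}$ and $p$ is the $j$th input of $C_i$, then $P_i$ reads node $r$ as the clause $\bar p$, and node $\bar r$ as the clause $p$. Thus, when the other player holds $\omega r$, the signal $\omega\bar r$ that it leaves free asks $P_i$ to make $p$ true.

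**Skeletons.** The *skeleton* of $P_i$ consists of the following paths, all with new interior nodes:

- a *wire* of length $t-1$ from each constraint of $P_i$ to each literal in that constraint;
- a *bypass* of length $t$ from $\omega$ to each literal or clause node, of either circuit, that is not a constraint of $P_i$.

No two wires have the same pair of ends, because inputs and outputs are different variables. The signals and the two skeletons form the *core*.

**Locks.** The next gadget makes each player keep its skeleton. Fix a 3-regular graph $D$ of girth at least $t+3$, which exists by [10]. A *lock* consists of a *base*, made of two disjoint copies of $D$, and two *frames*, one for each active player. Each frame has its own hub and legs.

- If $t$ is even, the hub is a single node. Each base node is joined to it by a path of length $t/2$, called a *leg*.
- If $t$ is odd, the hub is another copy of $D$. Each base node is joined to its counterpart in the hub by a leg of length $(t-1)/2$.

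Legs have new interior nodes. The base together with one frame is a *half-lock*.

For each skeleton edge $e$ of $P_i$ and each endpoint $v$ of $e$, attach a new lock. Do this by identifying $e$ with the first edge of one leg in the frame of $P_i$, so that $v$ becomes the base node of that leg. We call $e$ the *spine* of this half-lock. The other half-lock meets the core only at $v$ and has no spine. Every core node is now a base node of some lock.

Let $B$ be the set of all base edges, and let $X_i$ be the union of the frames of $P_i$. In particular, $X_i$ contains the skeleton of $P_i$. The whole network is the edge-disjoint union
$$
H=X_1\cup X_2\cup B\cup S .
$$
For fixed $t$, its size is linear in that of $C_1$. Each literal occurs in a bounded number of constraints, so the degrees of all nodes except $\omega$ have a bound depending only on $t$. Let $\Delta$ be three times that bound. Let $q$ be the number of base edges in a half-lock and $h$ its total number of edges, and set
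$$
K=K_t=\max\{h+1,\ 2\Delta^{t+1}+1\}. \tag{3}
$$

**Lemma 3.**

- *(a) $H$ has girth at least $t+1$.*
- *(b) A half-lock has exactly $q$ short cycles, one for each base edge, with all other edges of the cycle in the frame. Each leg edge lies on three of them, and each hub edge on two.*
- *(c) Every short cycle of $X_i\cup B\cup S$ either lies in one half-lock, consists of a signal and its bypass, or consists of a wire and the signals at its ends.*

*Proof.* We use the following observation.

> (∗) If two graphs of girth at least $t+1$ are glued at a node or along an edge, every cycle contained in neither graph has length at least $2t>t+1$.

Indeed, such a cycle consists of two paths between the ends of the shared edge, and each path closes a cycle with that edge.

In a half-lock, a cycle without legs lies in a copy of $D$ and has length at least $t+3$. Any other cycle uses at least two legs and one base edge. If $t$ is odd, two legs from the same copy of $D$ end at different hub nodes, so a further edge is needed. The length is thus at least $t+1$. Equality holds exactly for one base edge, the legs at its ends and, for odd $t$, the corresponding hub edge. This proves (b). A cycle of a lock that meets both hubs uses at least four legs, and $4\lfloor t/2\rfloor\ge t+1$.

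In the core, a cycle through $\omega$ either contains a bypass, or consists of two signals and at least one wire. It has length at least $t+1$, with equality only in the cases listed in (c). A cycle avoiding $\omega$ has at least three wires, and $3(t-1)\ge t+1$. If all its wires belong to one player, it alternates between that player's constraints and literals, so its length is at least $4(t-1)>t+1$.

Attaching the locks or half-locks one at a time and applying (∗) gives (a) and (c). ∎

For $x\in\{0,1\}^k$, let $G_i(x)$ consist of $X_i$ and the signals of the literals that are true when $C_i$ is evaluated on $x$. A set of signals of literals of $C_i$ *displays* a string $x$ if it contains exactly one literal of each output, and these literals assign the outputs the values $x$. Thus the signals of $G_1(x)$ display $f(x)$, and those of $G_2(x)$ display $x$.

The next lemma shows that a best response evaluates a circuit. It allows for an additional edge set $I$, which we will need later.

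**Lemma 4.** *Let $A$ be a set of signals of literals of $C_{3-i}$ that displays $x$, and let*
$$
R=X_i\cup B\cup(S\setminus A)\cup I .
$$
*Assume that $I$ is disjoint from $H$, that no edge of $I$ lies on a cycle of $R$ of length at most $t+1$, and that all nodes of $R$ except $\omega$ have degree at most $\Delta$.*

- *(a) If $I$ is empty, or if $\gamma>0$ and all edges of $I$ are pendant, then the unique BR to $R$ is $G_i(x)$.*
- *(b) If $g(t+1)<0$, then the unique BR to $R$ is $G_i(x)\cup I$.*

*Proof.* Let $G\subseteq R$ maximize $\Lambda$. The edges of $I$ do not affect the scores of other edges. A missing edge of $I$ has positive score in (a) and negative score in (b). Hence $G$ holds none of $I$ in (a), and all of $I$ in (b).

*Step 1: $G$ contains $X_i$ and avoids $B$.* Fix a half-lock $L$ of $P_i$, and let $L^-$ be $L$ without its spine, if it has one. Form $G'$ from $G$ by adding the frame of $L$ and deleting its base. By Lemma 3(c), every short cycle containing an edge of $L^-$ lies in $L$. Therefore no score outside $L$ decreases. In $G'$, the edges of $L$ have total score $q\,g(t)$.

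In $G$, each spanned edge of $L^-$ is the only missing edge of one of the $q$ short cycles of $L$. If $G\ne G'$, one of three cases applies.

- The spine is missing. Its three short cycles in $L$ span no edge of $L^-$. Even counting the spine, at most $q-2$ edges of $L$ are spanned.
- No spine of $L$ is missing, but another frame edge is. The two or more short cycles through that edge span at most one edge between them. At most $q-1$ edges of $L$ are spanned.
- The whole frame and some base edge are held. Again at most $q-1$ edges of $L$ are spanned.

In every case, the total score of $L$ in $G$ is at most $(q-1+h/K)\,g(t)<q\,g(t)$. This contradicts the maximality of $G$, so $G=G'$ for every $L$.

*Step 2: the signals.* By Step 1 and Lemma 3(c), a missing signal with a bypass is spanned. The missing signal of a constraint is spanned exactly when $G$ holds the signal of one of its literals.

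Call $g(t)-\lambda_e(G)\ge0$ the *loss* of a signal $e$. For each variable $p$ of $C_i$, group together the signals of $p$, of $\bar p$, and of the two copies of $p\vee\bar p$. All four belong to $R$. Each held signal loses $g(t)$. If neither literal is held, the two clause signals together lose at least $2(1-1/K)g(t)>g(t)$. So the group loses at least $g(t)$, with equality exactly when one literal signal is held and the other three signals are missing.

Any other signal in $R$ has zero loss exactly when it is spanned. The total loss is therefore at least $g(t)$ times the number of variables of $C_i$. Equality holds exactly when the held signals form a truth assignment satisfying all constraints whose signals lie in $R$.

Since $A$ displays $x$, these constraints are the clauses of $C_i$ and the one-literal clauses that set its input to $x$. They have exactly one satisfying assignment. Thus the stated network is the unique maximizer of $\Lambda$. All its missing edges are spanned or pendant, and Lemma 2 completes the proof. ∎

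### C. The Passive Players

A high-cost player keeps an edge only if it helps to serve some other pair. Accordingly, if $\gamma>0$, attach a new leaf to every node of $H$ that is not a base node, and let $W$ be the set of added edges. If $\gamma\le0$, let $W=\emptyset$.

**Lemma 5.** *Let $H^+\supseteq H\cup W$ be a network on a node set $V$, with $H^+=H\cup W$ if $\gamma>0$. In polynomial time, one can add $O(|V|^4)$ nodes, choose a matching $Z$ on the added nodes (empty if $\gamma\le0$), and partition all pairs outside $H^+\cup Z$ into networks with the following property. Each network $T$ of the partition is a BR to $T\cup F\cup Z$ whenever*
$$
B\cup W\subseteq F\subseteq \hat F:=B\cup W\cup S. \tag{4}
$$

*Proof.* Each copy of $D$ in $B$ shares at most one node with the rest of $\hat F$. The star $S$ has only base nodes, and every edge of $W$ is a component of $\hat F$. Hence every $F$ in (4) has three properties:

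- (i) its girth is at least five;
- (ii) if $uw$ and $wv$ are distinct edges of $F$, then $u$ and $w$ have degree at least three in $F$;
- (iii) if $\gamma>0$, every node of $V$ lies on an edge of $F$.

*Stage 1, performed only if $g(3)\le0$.* For each pair $uv$ in $V$ outside $H^+$, named so that $v\ne\omega$, add two nodes $z,y$. Create a network consisting of

- the edge $uv$;
- the edges from $z$ to all nodes of $V\setminus\{v\}$;
- the edges from $y$ to $v$ and to the neighbors of $v$ in $\hat F$.

Let $V'$ be the resulting node set. If Stage 1 is not performed, let $V'=V$.

*Stage 2.* List the pairs in $V'$ that lie neither in $H^+$ nor in a Stage 1 network as $u_1v_1,\dots,u_Mv_M$. Name their ends so that $v_j\ne\omega$. If Stage 1 was performed, each pair has an end outside $V$, and we require $v_j\notin V$. Add nodes $z_j,z_j'$ for $1\le j\le M$. Put $N_j=V'\cup\{z_l,z_l':l>j\}$, and create the trees
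$$
T_j=\{u_jv_j\}\cup\{z_jw:w\in N_j\setminus\{v_j\}\},\qquad
T_j'=\{z_jv_j\}\cup\{z_j'w:w\in N_j\}.
$$
If $\gamma\le0$, add the edge $z_jz_j'$ to $T_j$. If $\gamma>0$, put it in $Z$. Every pair outside $H^+\cup Z$ now lies in exactly one of the networks.

*Verification.* Fix one of these networks $T$. Let $R$ be the component of $T\cup F\cup Z$ that contains $T$, with the leaf $z_j'$ deleted if $T=T_j$ and $\gamma>0$. The only edges discarded are edges of $Z$ with an endpoint of degree one. By Proposition 1(c) and (d), it suffices to show that $T$ is a BR to $R$.

The network $T$ is a connected spanning subgraph of $R$. If $\gamma>0$, then $T$ is a Stage 2 tree, and each missing edge closes a cycle of length three or four with $T$. By (iii) and the definition of $Z$, these cycles cover $T$. So Lemma 1 applies in all cases. Let $\rho$ be the cycle rank of $R$.

Suppose first that $T=T_j'$, or that $T=T_j$ and Stage 1 was performed. Then $T$ is a tree whose $\rho$ missing edges are all at distance two. Thus $U(T|R)=g(2)\rho$, and $T$ is a BR by Lemma 1(a).

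Two cases remain. In the first, write $u,v,z$ for $u_j,v_j,z_j$.

- $T=T_j$ and $g(3)>0$. Of the $\rho$ missing edges, at most $\Delta$ are incident to $v$. These are at distance three, and all others are at distance two. Equality holds in Lemma 1(b).
- $T$ is a Stage 1 network. Its cycle rank is the degree of $v$ in $\hat F$, so at least $\rho-\Delta$ edges are missing. All are at distance two, so equality holds in Lemma 1(c). Here $\gamma\le0$, and hence $g(2)\le b(2)$.

In both cases $U(T|R)\ge g(2)\rho-\Delta b(2)$. Since $c-g(2)\ge(K-2)b(2)\ge\Delta b(2)$, Lemma 1(a) shows that no network with a new edge is better than $T$. By Lemma 1(b) or (c), it remains to prove that $s(G)\le s(T)$ for every $G\subseteq R$.

Let $\tau$ be the number of triangles of $R$ through $z$ or, in Stage 1, through $y$. Each of these triangles has exactly one edge outside $T$, and different triangles have different such edges. Here we use $uv\notin\hat F$ and property (i) for $\hat F$. Hence $s(T)\ge\tau$. Any other triangle has the form $uvw$ with $uw,wv\in F$, and by (i) there is at most one.

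Every edge counted by $s(G)$ is the only missing edge of some triangle. So $s(G)>\tau$ requires the triangle $uvw$ to exist, and requires every triangle to have a missing edge that lies in no other triangle.

This fails for the triangle $zuw$. Its edge $uw$ also lies in $uvw$. By (ii), each of $u$ and $w$ has a neighbor in $F$ outside $\{u,v,w\}$, so $zu$ and $zw$ also lie in further triangles. Therefore $s(G)\le\tau\le s(T)$. ∎

### D. Proof of Theorem 1

Apply Lemma 5 to $H^+=H\cup W$, and give each network of the partition to its own passive player. Let $\Pi(x,x')$ be the profile in which, in addition, $P_1$ holds $G_1(x)$ and $P_2$ holds $G_2(x')$. The networks in this profile are disjoint, and the free pairs have the form $F\cup Z$ with $F$ as in (4). Hence no passive player can move.

Apply Lemma 4(a) with $I=W\cup Z$. At $\Pi(x,x')$, the unique BR of $P_1$ is $G_1(x')$, and the unique BR of $P_2$ is $G_2(f(x))$. Thus $\Pi(x,x)$ is an equilibrium if $f(x)=x$. Otherwise the next two moves are forced:
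$$
\Pi(x,x)\ \longrightarrow\ \Pi(x,f(x))\ \longrightarrow\ \Pi(f(x),f(x)). \tag{5}
$$
An equilibrium is therefore reachable from $\Pi(x_0,x_0)$ exactly when iterating $f$ from $x_0$ reaches a fixed point. The game can be constructed in polynomial time and has $O(|C_1|^4)$ nodes.

For statement 1, let $f$ negate a single bit.

For statement 2, let $f(x)=\min\{x+1,2^k-1\}$ on $k$-bit integers, and let $x_0=0$. This map has a circuit of size $O(k)$, so $n=O(k^4)$. Reaching the equilibrium takes $2(2^k-1)$ moves.

For statement 3, take a deterministic polynomial-space Turing machine and an input. Let $x$ encode a configuration together with one additional bit, and let $x_0$ encode the initial configuration. Let $f$ fix the strings that encode accepting configurations. On every other string, let $f$ flip the additional bit and perform a step of the machine if one is defined. A circuit for $f$ can be built in polynomial time, and the iteration reaches a fixed point exactly when the machine accepts.

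Finally, a move can be verified in polynomial space by enumerating the mover's networks. Guessing the moves one at a time puts ER in nondeterministic polynomial space, which equals PSPACE [11]. Hardness follows from statement 3 with, for example, $t=2$, $b(1)=c=K_2$, $b(2)=1$ and $b(d)=0$ for $d\ge3$. ∎

### E. Comparison to Earlier Hardness Results

The hardness theorem of [1] concerns computing one best response. Theorem 1 exhibits a separate obstacle, since every best response in (5) can be found in polynomial time by evaluating a circuit.

Kawald and Lenzner [4] found best response cycles in network creation games whose players are individual nodes. Fabrikant and Papadimitriou [5] and Mirrokni and Skopalik [6] proved PSPACE-hardness for the dynamics of several classes of succinctly represented games. We follow their general approach of simulating a space-bounded computation. Their reductions encode the computation in the game itself. Here the utility is fixed and all players have the same strategies, so the computation must be encoded in the initial networks.

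Forcing an edge by attaching short cycles, and expressing covering constraints through edges at a common node, are familiar devices in hardness proofs for spanners [7]–[9]. Our setting also requires a unique optimum in which released edges are not taken by competitors, and a stable assignment of the remaining node pairs to players. The locks and Lemma 5 provide these.

## V. Dynamics Started from the Empty Networks

We next ask whether the profiles above can arise when the players begin with no edges. The proofs for this section are in the Appendix. We first record a case in which the behavior reported in [1] is guaranteed.

**Proposition 2.** *Suppose that every player satisfies $b_i(1)-b_i(2)<c_i<b_i(1)$ and $b_i(2)>b_i(3)$. Then every maximal sequence of moves from the empty networks ends after $\min\{m,n-1\}$ moves. Up to relabeling the nodes, the $j$th mover holds the star from $v_j$ to $v_{j+1},\dots,v_n$, as in [1, Proposition 6].*

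The assumption $b_i(2)>b_i(3)$ cannot be dropped, even for identical players.

**Theorem 2.** *Let $(b,c)$ be $(t,K_t)$-admissible, with $b(2)=b(3)$ and $g(t+1)<0$. Then the games and initial profiles in Theorem 1 can be chosen so that each initial profile is reached from the empty networks by $m+1$ moves of round-robin play, for a suitable resolution of ties in the first round.*

**Example 2.** Let $b(1)=c+1$, $b(2)=b(3)=2$ and $b(d)=0$ for $d\ge4$, where $c\ge2K_3$. Then $g(3)=1$ and $g(4)=-1$, so Theorem 2 applies with $t=3$. Hence there is a game with this utility in which round-robin play from the empty networks, with ties broken uniformly at random, has a positive probability of never converging.

## VI. Games with Low Edge Costs

We now show that the constructions cannot be extended to low edge costs.

**Proposition 3.**

- *(a) If some player is low-cost, an equilibrium can be reached from every profile in at most $mn^2$ moves.*
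- *(b) If every player satisfies $c_i\le b_i(1)-b_i(2)$, then $m$ moves suffice.*

*Proof.* (a) Let $P_1$ be low-cost. By (2), its unique BR is its whole reference network. Let $P_1$ move whenever it can. Then no pair is free when another player $P_i$ moves, so $R_i\subseteq G_i$.

By Proposition 1(a), the new network $G_i'$ satisfies $|G_i'|\le|R_i|\le|G_i|$. If equality held throughout, we would have $G_i=R_i$ and
$$
u_i(G_i'|R_i)\le|R_i|\,(b_i(1)-c_i)=u_i(G_i|R_i),
$$
so $P_i$ could not have moved. Thus each such move decreases $\sum_{i\ne1}|G_i|$. There are at most $(m-1)\binom n2$ of these moves, and $P_1$ never moves twice in a row.

(b) By (2), each player's whole reference network is a BR. Let every mover choose it. After $P_i$ has moved, no pair is free and no other player holds an edge of $G_i$. Later moves preserve both facts. Hence $R_i=G_i$ from then on, and $P_i$ never moves again. ∎

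For the geometric benefits of [2], this gives a sharp threshold.

**Corollary 1.** *Let $b(d)=\delta^d$ with $0<\delta\le1/(2K_2)$, and let $0<c\le\delta+\delta^3/3$. The games in which all players have utility $(b,c)$ are all weakly acyclic if and only if $c\le\delta-\delta^2$. For $c>\delta-\delta^2$, statements 1–3 of Theorem 1 hold.*

*Proof.* For $c\le\delta-\delta^2$, apply Proposition 3(b). Otherwise $g(2)>0$, $c>\delta(1-\delta)\ge K_2\delta^2$ and $\gamma\le b(3)/3$. If $g(3)\le0$, the utility is therefore $(2,K_2)$-admissible. If $g(3)>0$, then $\gamma>-\delta^3$, and
$$
K_2\,g(3)\le\tfrac43K_2\delta^3\le\tfrac23\delta^2\le\delta^2-\delta^3\le g(2).
$$
So the utility is again admissible, and Theorem 1 applies. ∎

## VII. Summary and Future Work

The equilibrium existence theorem of [1] cannot be strengthened to a general convergence theorem for best responses. For identical players with an admissible utility, equilibria may be unreachable or $2^{\Omega(n^{1/4})}$ moves away, and deciding reachability is PSPACE-hard. For rapidly decaying geometric benefits, this occurs as soon as the edge cost exceeds $b(1)-b(2)$.

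Three questions remain open.

1. Our constants $K_t$ are large. We do not know whether weak acyclicity fails when $c$ is comparable to $b(2)$, or when $c$ is well above $b(1)$.
2. Theorem 2 depends on ties in the first round. Can round-robin play from the empty networks fail under every tie-breaking rule?
3. Only two players move in Theorem 1, but the number of passive players grows with the circuit. Our results do not determine the complexity of ER for a fixed number of players.

## Appendix: Proofs for Section V

### A. Proof of Proposition 2

We show by induction that after $j$ moves the movers hold the stated stars, and the free pairs form a complete network on the other $n-j$ nodes.

The reference network of an earlier mover is its star together with some edges between its leaves. That player is best responding by Proposition 1(b).

Every other player faces the complete network on the $n-j$ remaining nodes. If $n-j=1$, it cannot move. Otherwise every BR is connected on those nodes, since joining two components gains at least $b_i(1)-c_i>0$. A connected network has at most $\rho$ missing edges, where $\rho$ is the cycle rank of the complete network. Because $g(2)>\max\{0,g(3)\}$, equation (2) gives $U\le g(2)\rho$, with equality exactly for trees of diameter at most two. So the next mover chooses a spanning star, which completes the induction. ∎

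### B. Proof of Theorem 2

The assumptions give $\gamma<0$ and $g(3)=g(2)>0$, so $t\ge3$ and $W=\emptyset$. Given $f$ and $x_0$, we enlarge $H$ so that the active players acquire their frames in the first round.

*The enlarged network.* Let $G^\circ$ consist of $X_1$, the signals of both literals of every non-output variable of $C_1$, and the signals of the output literals of $C_1$ that display $x_0$. Every constraint of $P_1$ contains one of these literals. Hence $G^\circ$ spans all edges of $B$ and all signals that it does not hold.

For each edge of $X_2$, add a new path of length $t$ between its endpoints, called its *ear*. Let $Q$ consist of $G^\circ$ and all ear edges. For each edge of $Q$, add another new path of length $t$ between its endpoints, called its *page*. Denote the resulting network by $H^+$.

The degrees of old nodes have at most tripled, and new nodes have degree at most four. So all nodes except $\omega$ have degree at most $\Delta$. By (∗), $H^+$ has girth at least $t+1$, and each new short cycle is an ear or a page together with the edge to which it was attached.

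Let $I_2$ consist of the second edge of each page, and let $I_1$ consist of all other ear and page edges. Since $t\ge3$, both endpoints of an edge of $I_2$ are interior to its page. Apply Lemma 5 to $H^+$. Stage 1 is not performed, and $Z=\emptyset$. Let the order of play be the players of $T_1,T_1',\dots,T_M,T_M'$, followed by $P_1$ and $P_2$.

*First moves of the passive players.* When the player of $T_j$ first moves, all nodes $z_l,z_l'$ with $l<j$ are isolated in its reference network. The tree $T_j$ lies in that reference network, spans its remaining nodes, and has diameter at most three. Since $g(2)=g(3)$, it attains the bound $g(2)\rho$ of Lemma 1(a) and is a BR. The same argument applies to $T_j'$. These choices are moves, because the empty network is not a BR to a nonempty reference network when $c<b(1)$.

*First move of $P_1$.* Its reference network is now $H^+$. We claim that $G^\circ\cup I_1$ is a BR. Since $g(t+1)<0$, the score $\Lambda$ of any subgraph is at most $g(t)$ times its number of spanned edges.

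Group each edge $e\in Q$ with its page. At most one edge of the group can be spanned, because spanning a page edge requires all other edges of the group to be held. In $G^\circ\cup I_1$, exactly one edge of each group is spanned. Moreover, every edge outside the groups is spanned: those of $X_2$ by their ears, and the others by $G^\circ$. Thus $G^\circ\cup I_1$ has the largest possible number of spanned edges and no other missing edges. It maximizes $\Lambda$, and Lemma 2 proves the claim. We let $P_1$ choose this BR.

*First move of $P_2$.* Its reference network is $X_2\cup B\cup(S\setminus G^\circ)\cup I_2$, in which each edge of $I_2$ is a component. By Lemma 4(b), its unique BR is $G_2(x_0)\cup I_2$.

*Later moves.* Every new short cycle of $H^+$ contains an edge of $X_2\cup I_2$. So, while $P_2$ holds those edges, no edge of $I_1$ lies on a short cycle in the reference network of $P_1$. Lemma 4(b) therefore applies to both active players, with $I=I_i$. Inductively, each $P_i$ keeps $X_i\cup I_i$, the free pairs satisfy (4), and no passive player moves again.

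In the second round, $P_1$ moves to $G_1(x_0)\cup I_1$. After these $m+1$ moves the profile is $\Pi(x_0,x_0)$, with $I_i$ added to the network of $P_i$. From there the moves are forced as in (5). Since $H^+$ has size linear in $|C_1|$, the rest of the proof of Theorem 1 applies unchanged. ∎
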